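# Antipodal Sharing and Submodels of Deep Belief Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorems of Montúfar and Morton on the submodels and the Kullback-Leibler approximation errors of narrow deep belief networks (DBNs). We project the state space to the plane, where it falls into concentric rings, and fill in the rings from the outside inwards, one inner ring per layer. The kernel that adds a ring comes from the inequality $|\langle x,h\rangle|\le n$ for sign vectors. We need no Gray codes and no approximation theorem for restricted Boltzmann machines. The construction is the same for every width $n$ and gives universal approximation with $(1+o(1))\,2^n/(2n)$ hidden layers.

## 1 Introduction

A *deep belief network* [4] draws the states of its top two layers from a *restricted Boltzmann machine* (RBM) and passes the result down through a stack of directed layers. We consider layers of constant width $n$, with states in $\mathcal X=\{-1,+1\}^n$. The change from the usual coding $\{0,1\}^n$ is affine and is absorbed by the weights and biases. With $l$ hidden layers, the joint distribution is

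$$P(h^0,\dots,h^l)=P(h^{l-1},h^l)\prod_{t=1}^{l-1}P(h^{t-1}\mid h^t),$$

where, for weights $W^t\in\mathbb R^{n\times n}$ and biases $B^t\in\mathbb R^n$,

$$\begin{aligned}
P(h^{l-1},h^l)&\propto\exp\big(\langle h^lW^l+B^{l-1},h^{l-1}\rangle+\langle B^l,h^l\rangle\big),\\
P(h^{t-1}\mid h^t)&\propto\exp\langle h^tW^t+B^{t-1},h^{t-1}\rangle .
\end{aligned}$$

We write $\mathrm{DBN}_n^l$ for the closure of the set of marginals $P(h^0)$. Finite parameters give strictly positive marginals, so statements about submodels, here as in [9], refer to this closure.

Sutskever and Hinton [14] introduced *probability sharing* and proved universal approximation with about $3\cdot2^n$ layers of width $n+1$. Le Roux and Bengio [5] ran many sharing steps in each layer and needed about $2^n/n$ layers of width $n$. Montúfar and Ay [8] obtained $2^{2^k}$ hidden layers for the widths $n=2^k+k+1$. From this, Montúfar and Morton [9, Theorems 17 and 18] derived the submodels and error bounds that we reprove here. The scheme was later extended to non-binary units [7] and to conditional distributions [6]. Recently Smirnov [13] showed that the larger networks of [14] represent all strictly positive distributions exactly.

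The difficulty in the results of [9] is to show that a small depth suffices for the whole state space to have the following property.

**Definition 1.** A set $A\subseteq\mathcal X$ is *$l$-filled* if $\mathrm{DBN}_n^l$ contains every probability distribution with support in $A$.

The existing proof [5, 8] has three components, which we remove or replace as follows.

- It uses an approximation theorem for RBMs to place arbitrary masses on $2^{k+1}$ starting states. Our RBM only tosses one coin.
- It partitions the cube into synchronized Gray codes, told apart by reserved bits. We proceed greedily, always adding the orbit of the outermost missing state.
- It moves mass with a theorem that lets one unit act on two neighboring states. We let a unit act on two *antipodal* states, for which the weights can be checked in one line.

Section 2 describes the kernel, and Section 3 describes the rings. Section 4 contains the submodels and the error bounds, and Section 5 compares the construction with earlier ones. The proofs, which rely on none of the cited results, are collected in the Appendix.

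## 2 Antipodal pairs and stochastic kernels

Given the state $h$ of the layer above, the units of a directed layer are independent. Each one receives an *input* $u(h)$, which can be any affine function, and takes the value $+1$ with probability $1/(1+e^{-2u(h)})$. Let $\overline{\mathcal K}$ be the closure of the resulting set of stochastic matrices. By continuity of matrix multiplication,

$$\mathrm{DBN}_n^l\cdot\overline{\mathcal K}\subseteq\mathrm{DBN}_n^{l+1}.\tag{1}$$

The inputs $\omega h_i$ with $\omega\to\infty$ give the identity kernel, so the models grow with $l$.

For $x\in\mathcal X$ and $i\in[n]$, consider the linear function

$$L_{i,x}(h)=n\,h_i-x_i\langle x,h\rangle .\tag{2}$$

It vanishes at $h=\pm x$. At all other states it has the sign of $h_i$, because there $|\langle x,h\rangle|<n$. A unit driven by a large multiple of (2) therefore copies bit $i$, except on the *antipodal pair* $\{x,-x\}$, where we remain free to choose its behavior.

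Let $f_i:\mathcal X\to\mathcal X$ flip bit $i$. The states $f_1x,\dots,f_nx$ are the *neighbors* of $x$.

**Lemma 2.** *Let $A$ be $l$-filled. Let $P_1,\dots,P_n$ be pairwise disjoint, possibly empty subsets of $A$, each contained in an antipodal pair. Then $A\cup f_1P_1\cup\dots\cup f_nP_n$ is $(l+1)$-filled.*

## 3 Geometry and combinatorics of a planar zonoset

Let $\zeta=\exp(\pi\sqrt{-1}/n)$, and define a projection to the complex plane and a signed shift by

$$z(x)=\sum_{j=1}^n x_j\zeta^j,\qquad \tau(x_1,\dots,x_n)=(-x_n,x_1,\dots,x_{n-1}).$$

In the language of [9], the points $z(x)$ form a zonoset. Using $\zeta^n=-1$ and reading the indices of the flips modulo $n$, we have

$$z(\tau x)=\zeta\,z(x),\qquad \tau^nx=-x,\qquad \tau f_i=f_{i+1}\tau .\tag{3}$$

Thus $\tau$ rotates the zonoset by the angle $\pi/n$. We call the orbits of $\tau$ *rings*. The *rim* is the ring of $\mathbf 1=(1,\dots,1)$. It consists of the $2n$ states whose entries, read from left to right, change sign at most once.

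**Proposition 3.** *Every state $y$ that is not on the rim has a neighbor $x$ with $|z(x)|>|z(y)|$.*

Let $c_n$ be the number of rings, and put $d_n=c_n+\lceil n/2\rceil$. Almost all rings have $2n$ elements:

**Proposition 4.** *We have $c_n<2^n/(2n)+2^{n/3}$. Moreover, $d_n\le 2^{2^k}$ whenever $k\ge0$ and $n\le 2^k+k+1$.*

### 3.1 Probability sharing between rings

The neighbor $x$ in Proposition 3 does not project to the origin, so its $2n$ rotations are distinct. By (3), the rotations of the edge from $x$ to $y$ use each of the $n$ bits at exactly one antipodal pair. This is the situation of Lemma 2, and a single layer adds the entire ring of $y$. Counting one layer for the RBM and $\lceil n/2\rceil$ layers for the rim, we obtain:

**Lemma 5.** *The state space $\mathcal X$ is $d_n$-filled.*

**Example 6.** For $n=4$ there are two rings, and $d_4=4$. The RBM supplies $\pm\mathbf 1$. The first two directed layers complete the rim, and the third adds the inner ring. The table shows one state from each antipodal pair.

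| Layer | Unit 1 | Unit 2 | Unit 3 | Unit 4 |
|---|---|---|---|---|
| first | `++++` → `-+++` | | | |
| second | | `-+++` → `--++` | | `++++` → `+++-` |
| third | `+++-` → `-++-` | `++++` → `+-++` | `-+++` → `-+-+` | `--++` → `--+-` |

### 3.2 Probability sharing along paths

Theorem 17 of [9] also lists certain unions of paths as support sets. Our proof of the error bounds does not use them, but they can be handled with the same functions (2).

Let $R$ be a $1$-filled set, that is, a set filled by the RBM alone. From each state of $R$ start a path with $l-1$ steps, each of which flips at most one bit. At any given time, two paths may flip the same bit only if they are at neighboring states, and no two paths may leave the same state. Let $\mathbb S_n^l$ be the collection of the unions of such families of paths.

The condition that no two paths leave the same state at once is tacit in [9]. The proof there invokes the sharing steps of [5], which require disjoint sets of source states (see [9, Proposition 10, item 4]). We make the condition explicit and claim nothing for families that violate it.

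**Proposition 7.** *For every $l\ge1$, each element of $\mathbb S_n^l$ is $l$-filled.*

## 4 Partition models and approximation errors of DBNs

A set $\lambda\subseteq[n]$ of $K$ coordinates divides $\mathcal X$ into $2^K$ blocks $A_j$ of size $2^{n-K}$, according to the value of $x_\lambda$. The *partition model* $\mathcal M_\lambda$ consists of the distributions that are constant on each block.

**Theorem 8** (cf. [9, Theorem 17]). *Let $k\ge0$, $l\ge2^{2^k}$ and $K=2^k+k+1\le n$. Then $\mathrm{DBN}_n^l$ contains*

- *every distribution with support in an element of $\mathbb S_n^l$;*
- *every partition model $\mathcal M_\lambda$ with $|\lambda|=K$.*

*More generally, this holds for every $K\in[n]$ and $l\ge d_K$.*

In particular, the theorem applies under the hypothesis $l-1\ge2^{2^k}$ made in [9].

Let $D(p\|q)=\sum_xp(x)\ln\frac{p(x)}{q(x)}$ and $D(p\|\mathcal M)=\inf_{q\in\mathcal M}D(p\|q)$. Taking the closure of $\mathcal M$ does not change the infimum, since $D(p\|\cdot)$ is continuous with values in $[0,\infty]$. For the parameters $(\alpha_x)_{x\in\mathcal X}$ of a Dirichlet prior, write $\alpha_A=\sum_{x\in A}\alpha_x$ and $\alpha=\alpha_{\mathcal X}$. Let $H(a)=\psi(a+1)-\psi(1)$, where $\psi=\Gamma'/\Gamma$. For an integer $a\ge1$ this is the harmonic number $1+\frac12+\dots+\frac1a$.

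**Theorem 9** (cf. [9, Theorem 18]). *Let $n$, $l$ and $K$ be as in Theorem 8.*

- *Every distribution $p$ satisfies $D(p\|\mathrm{DBN}_n^l)\le(n-K)\ln2$. That is, the maximal error is at most $n-K$ bits.*
- *If $p$ is drawn from the Dirichlet prior, then*

$$\mathbb E\,D(p\|\mathrm{DBN}_n^l)\le(n-K)\ln2+\sum_{x}\frac{\alpha_x}{\alpha}H(\alpha_x)-\sum_{j=1}^{2^K}\frac{\alpha_{A_j}}{\alpha}H(\alpha_{A_j}).$$

*For the uniform prior, the right side equals $1+\ln(2^{n-K})-H(2^{n-K})$.*

When $l=2^{2^k}$, the number $K=2^k+k+1$ equals $\log_2(2l\log_2l)$, which is the form displayed in [9].

## 5 Discussion

The error bounds rest on one kernel, one planar projection and a count of orbits. The count is the only step without a counterpart in [8].

The construction is also somewhat more economical. A typical layer adds $2n$ states, a rate that Montúfar and Ay [8] noted is difficult to reach with Gray codes. Widths $7$ and $12$ need at most $14$ and $178$ hidden layers, compared with $16$ and $256$ in [8]. We have not tried to approach the parameter-counting lower bound, which has order $2^n/n^2$.

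Since $K$ need not have a special form, Theorem 9 holds for *all* sufficiently large $l$ with $K=\lfloor\log_2(2l\log_2l)\rfloor$, provided $K\le n$. Indeed, for large $l$ we have $K-1\ge\log_2l$, and Proposition 4 gives $d_K\le2^{K-1}/(K-1)\le l$.

Several of the ideas are borrowed. Probability sharing comes from [14]. Letting each unit copy its bit outside two exceptional states comes from [5], and cyclic shifts are used to avoid conflicts in [5, 8]. Bounding errors through partition models follows [9, 11], and the Dirichlet expectation, which we rederive, is from [10].

The combinatorial objects are classical. The map $z$ is the Petrie projection of the cube [2], and $\tau$ is the complemented cycling register, whose cycles are counted exactly in [3]. Mykkeltveit [12] used sums of roots of unity to turn shifts into rotations, and Bertsekas et al. [1] scheduled broadcasts on the cube by rotation classes. We are not aware of an earlier use of antipodal pairs or of these rings for belief networks.

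## Appendix: Proofs

### Antipodal pairs and stochastic kernels

**Proof of Lemma 2.** For each $i$, choose $x$ with $P_i\subseteq\{x,-x\}$ and give unit $i$ the input $\omega L_{i,x}(h)+g_i(h)$, with $g_i$ affine. As $\omega\to\infty$, the unit copies $h_i$ at every state $h\ne\pm x$. At the two remaining states its input is $g_i$, which can take any two values. The unit can thus flip its bit there with any two probabilities, including $0$ and $1$ in the closure. We set the flip probability to $0$ outside $P_i$.

Since the $P_i$ are disjoint, at most one unit can flip at any given state. Hence, for any numbers $\theta(x)\in[0,1]$, the set $\overline{\mathcal K}$ contains the kernel that moves the fraction $\theta(x)$ of the mass of each $x\in P_i$ to $f_ix$ and moves nothing else.

Let $p$ be supported on $A\cup\bigcup_if_iP_i$. For each state $y\notin A$ of this set, choose $i$ and a parent $x\in P_i$ with $y=f_ix$. Different states have different parents, again by disjointness. Moving the mass of each such $y$ to its parent gives a distribution $q$ on $A$, so $q\in\mathrm{DBN}_n^l$. Put $\theta(x)=p(y)/(p(x)+p(y))$ if $x$ is the parent of $y$, with $0/0=0$, and $\theta(x)=0$ if $x$ is not a parent. The kernel maps $q$ to $p$, and (1) applies. ∎

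### Geometry and combinatorics of a planar zonoset

**Proof of Proposition 3.** Regard $\mathbb C$ as the Euclidean plane. Since $z(f_jy)=z(y)-2y_j\zeta^j$,

$$|z(f_jy)|^2-|z(y)|^2=4-4y_j\langle\zeta^j,z(y)\rangle .$$

If no neighbor of $y$ lies farther out, then $y_j\langle\zeta^j,z(y)\rangle>0$ for all $j$. So $y_j$ records on which side of the line $z(y)^\perp$ the point $\zeta^j$ lies. The points $\zeta,\dots,\zeta^n$ lie in order on an arc shorter than a half circle, which meets this line at most once. Hence $y$ changes sign at most once and belongs to the rim. ∎

**Proof of Proposition 4.** Since $\tau^nx=-x$, the size of the ring of $x$ divides $2n$ but not $n$. It is therefore $2g$, with $n/g$ an odd integer. Then $\tau^gx=\tau^nx=-x$, so $x$ is determined by its first $g$ entries. Thus there are at most $2^g/(2g)$ rings of size $2g$. As either $g=n$ or $g\le n/3$,

$$c_n\le\sum_{g\mid n,\ n/g\text{ odd}}\frac{2^g}{2g}<\frac{2^n}{2n}+2^{n/3}.\tag{4}$$

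For $n=1,\dots,7$, the sum gives $d_n\le2,2,4,4,7,9,14$. This settles $k\le2$.

For $k\ge3$, put $m=2^k$ and $K=m+k+1$. Then $m+4\le K\le 3m/2$ and $m\le2^{m/2}$, so

$$\frac{2^K}{2K}=2^m\,\frac mK\le2^m\Big(1-\frac2m\Big)\le2^m-2\cdot2^{m/2}.$$

Both $2^{K/3}$ and $\lceil K/2\rceil$ are at most $2^{m/2}$. The right side of (4) increases with $n$, so $d_n\le2^m$ for all $n\le K$. ∎

### Probability sharing

**Proof of Lemma 5.**

*The coin.* Take the RBM $P(v,h)\propto\exp(\omega h_1\langle\mathbf 1,v\rangle+bh_1)$. As $\omega\to\infty$, the marginal of $v$ concentrates on $\mathbf 1$ and $-\mathbf 1$ in the arbitrary ratio $e^b:e^{-b}$. Hence $\{\pm\mathbf 1\}$ is $1$-filled.

*The rim.* The pairs $Q_j=\{\pm\tau^j\mathbf 1\}$ satisfy $Q_j=f_jQ_{j-1}$ and $Q_n=Q_0$. The rim is thus a cycle of $n$ antipodal pairs, whose $n$ steps use different bits. By Lemma 2, one layer adds $Q_1$ to $Q_0$. Each further layer extends the arc of pairs already reached at both ends, or at one end if only one pair is missing. So $\lceil n/2\rceil$ layers complete the rim.

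*The inner rings.* Let $A\ne\mathcal X$ be an $l$-filled union of rings that contains the rim. Choose $y\notin A$ with $|z(y)|$ maximal. By Proposition 3, $y=f_ix$ for some $i$ and some $x$ with $|z(x)|>|z(y)|$. Then $x\in A$ and $z(x)\ne0$. By (3), the $2n$ states $\tau^jx$ have distinct projections $\zeta^jz(x)$. Therefore the sets

$$P_{i+j}=\{\pm\tau^jx\},\qquad j=0,\dots,n-1,$$

indexed modulo $n$, are disjoint antipodal pairs in $A$. Again by (3), $f_{i+j}P_{i+j}=\{\pm\tau^jy\}$. By Lemma 2, the union of $A$ and the ring of $y$ is $(l+1)$-filled.

Repeating this step exhausts $\mathcal X$ at depth $1+\lceil n/2\rceil+(c_n-1)=d_n$. ∎

**Proof of Proposition 7.** It suffices to carry out each time step with one layer. Let $P_i$ be the set of states that paths leave in this step by flipping bit $i$. These sets are disjoint and have already been visited. Each consists of mutual neighbors, and so has at most two elements. Sets with at most one element are covered by Lemma 2, and a set $P_i=\{x,f_ix\}$ adds no state and can be dropped.

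In the remaining case, $P_i=\{x,y\}$ for neighbors with $x_i=y_i$. Put $L=L_{i,x}+L_{i,y}-2x_i$. If $h_i=x_i$, then $x_iL(h)=2(d_H(h,x)+d_H(h,y)-1)$, where $d_H$ is the Hamming distance. If $h_i=-x_i$, then $x_iL(h)\le-2$. So $L$ vanishes at $x$ and $y$ and has the sign of $h_i$ elsewhere. The proof of Lemma 2 now applies with $L$ in place of $L_{i,x}$. ∎

### Partition models and approximation errors

**Proof of Theorem 8.** The first item is Proposition 7. For the second, Proposition 4 reduces the claim to the general case $l\ge d_K$. The units indexed by $\lambda$ form a DBN of width $K$, which by Lemma 5 approximates every distribution of $x_\lambda$. Set the biases and connection weights of all other units to zero. The other visible bits are then uniform and independent of each other and of $x_\lambda$. The distributions obtained in this way are exactly those of $\mathcal M_\lambda$. ∎

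**Proof of Theorem 9.** Put $\bar p(x)=p(A_j)/2^{n-K}$ for $x\in A_j$. By Theorem 8, $\bar p\in\mathrm{DBN}_n^l$, so the error is at most

$$D(p\|\bar p)=(n-K)\ln2+\sum_xp(x)\ln p(x)-\sum_jp(A_j)\ln p(A_j).\tag{5}$$

The first item follows because $p(x)\le p(A_j)$ for $x\in A_j$.

Under the Dirichlet prior, the mass of a nonempty proper subset $A\subset\mathcal X$ has a beta distribution with parameters $\alpha_A$ and $\alpha-\alpha_A$. Hence

$$\mathbb E\,[p(A)^s]=\frac{\Gamma(\alpha_A+s)\,\Gamma(\alpha)}{\Gamma(\alpha_A)\,\Gamma(\alpha+s)}.$$

Differentiating at $s=1$ gives $\mathbb E\,[p(A)\ln p(A)]=\frac{\alpha_A}{\alpha}\big(H(\alpha_A)-H(\alpha)\big)$. Apply this to the singletons and to the blocks in (5). The terms with $H(\alpha)$ cancel, which proves the second item. For the uniform prior, $\alpha_x=1$ and $\alpha_{A_j}=2^{n-K}$. ∎
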